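\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times,geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\A}{\mathcal{A}_\star}
\newcommand{\B}{\mathcal{B}_\star}
\newcommand{\thv}{{\theta_\star}}
\newcommand{\rhosup}{\hat{\rho}_\star}
\newcommand{\rhoinf}{\check{\rho}_\star}

\title{A short proof of the asymptotic geometric convergence\\ of iterative optimization algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of a theorem of Douc and Le Corff, which bounds the asymptotic convergence rate of algorithms that repeatedly minimize a surrogate function over a convex set. The proof combines the first-order optimality condition, a single expansion at the limit point and the polarization identity. It uses no auxiliary lemma, no spectral theory and no matrix perturbation estimate. It gives the same rate under a weaker assumption, since the gradient of the surrogate only has to be differentiable at one point.
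\end{abstract}

\section{Introduction}

Many optimization algorithms, including Expectation Maximization (EM) and mirror descent, obtain each iterate by minimizing a surrogate function built from the previous one. When the resulting update map is differentiable at its fixed point, Ostrowski's theorem bounds the local rate by the spectral radius of the Jacobian, see \cite[Section~10.1]{ortega}. For EM, this is the fraction of missing information of \cite{dempster}.

Under constraints the update map may fail to be differentiable, and it is customary to compare the optimality conditions at the iterate and at the limit instead. This method is classical for variational inequalities \cite{pang,dafermos}, and \cite[Theorem~1]{balakrishnan} applies it to EM under strong concavity and a stability condition. Building on the latter argument, Douc and Le Corff \cite[Theorem~1]{douc} bound the asymptotic rate, for a general surrogate and an arbitrary convex constraint set, by a ratio of two quadratic forms. Their proof, which is the only one we know for this statement, uses a different norm at each iteration, as does \cite{dafermos}. Most of its length goes into controlling these norms and the associated matrices.

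This note shows that a single quadratic form is enough. Its contributions are as follows.
\begin{itemize}
\item We prove \cite[Theorem~1]{douc} in full, directly from the definitions, see Theorem~\ref{thm:main}. Three short steps replace the proposition and the seven lemmas used in \cite{douc}.
\item The proof does not use the $C^1$ regularity assumed in \cite{douc}. The same computation gives the lower bound \cite[Theorem~2]{douc}, again without this assumption, see Theorem~\ref{thm:lower}.
\end{itemize}

The ingredients are all classical. The pairing of the two optimality conditions is taken from \cite{balakrishnan,douc}, and the error is measured as in \cite[Proposition~2]{douc}. Expanding only at the limit is the idea behind Ostrowski's theorem. The polarization step is the textbook proof that the norm of a symmetric operator equals its numerical radius. The simplification comes from the way they are combined.

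Section~\ref{sec:framework} recalls the setting, Section~\ref{sec:rate} states the results and Section~\ref{sec:comments} comments on the regularity assumption. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares the proof with earlier ones, and Appendix~\ref{sec:appendix} treats the lower bound.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{ri}(\cdot)$ for the relative interior, and we set $\log 0=-\infty$. The symbols $\partial_1$ and $\partial_2$ denote differentiation of $\Q_\theta(\theta')$ in $\theta$ and in $\theta'$. For $v_n\geq0$, the relation $u_n=o(v_n)$ means that $\|u_n\|\leq\varepsilon_nv_n$ for large $n$, where $0\leq\varepsilon_n\to0$. In particular, $v_n$ is allowed to vanish.

\section{General framework}\label{sec:framework}

Following \cite{douc}, consider a set $\Theta\subset\R^q$, a real function $(\theta,\theta')\mapsto\Q_\theta(\theta')$ on $\R^q\times\R^q$, and a sequence $(\theta_n)_{n\in\mathbb{N}}$ in $\Theta$ satisfying
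\begin{equation}\label{eq:algo}
\theta_{n+1}\in\M(\theta_n):=\operatorname*{argmin}_{\theta\in\Theta}\Q_{\theta_n}(\theta),\qquad n\in\mathbb{N}.
\end{equation}
The minimizer need not be unique, and $\Theta$ need not be closed.

\begin{example}[EM algorithm]
For a latent variable $X$ and an observation $Y$ with joint density $p_\theta$, take $\Q_\theta(\theta')=-\mathbb{E}_\theta[\log p_{\theta'}(X,Y)\mid Y]$.
\end{example}

\begin{example}[Mirror descent]\label{ex:md}
For a differentiable objective $f$, a step size $\eta>0$ and a Bregman divergence $D$, take $\Q_\theta(\theta')=\eta\nabla f(\theta)^\top\theta'+D(\theta',\theta)$. The choice $D(\theta',\theta)=\|\theta'-\theta\|^2/2$ gives projected gradient descent.
\end{example}

\section{Asymptotic convergence rate}\label{sec:rate}

Fix $\thv\in\Theta$, and let $\V$ be the linear span of $\Theta-\Theta$. We work under four assumptions.
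\begin{itemize}
\item[(H1)] $\Theta$ is convex.
\item[(H2)] $\theta_n\to\thv$.
\item[(H3$'$)] For $(\theta,\theta')$ near $(\thv,\thv)$, the function $\Q_\theta$ is differentiable at $\theta'$. Its gradient $\partial_2\Q_\theta(\theta')$, as a function of the pair $(\theta,\theta')$, is differentiable at the point $(\thv,\thv)$.
\end{itemize}
With $\A:=\partial_{22}\Q_\thv(\thv)$ and $\B:=-\partial_{12}\Q_\thv(\thv)$, this last property reads
\begin{equation}\label{eq:diff}
\partial_2\Q_{\thv+u}(\thv+v)-\partial_2\Q_\thv(\thv)=\A v-\B u+o(\|u\|+\|v\|)\qquad\text{as }(u,v)\to0.
\end{equation}
\begin{itemize}
\item[(H4)] $\B=\B^\top$, and $|v^\top\B v|<v^\top\A v$ for every nonzero $v\in\V$.
\end{itemize}
Assumptions (H1), (H2) and (H4) are those of \cite{douc}, while (H3$'$) is weaker than their (H3), see Section~\ref{sec:comments}. Define
\[
\rhosup:=\sup_{v\in\V\setminus\{0\}}\frac{|v^\top\B v|}{v^\top\A v},
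\qquad
\rhoinf:=\inf_{v\in\V\setminus\{0\}}\frac{|v^\top\B v|}{v^\top\A v}.
\]
We leave aside the trivial case $\V=\{0\}$, in which $\theta_n=\thv$ for all $n$.

\begin{theorem}\label{thm:main}
Under (H1), (H2), (H3$'$) and (H4), we have $0\leq\rhosup<1$, and $\theta_n-\thv=o(\rho^n)$ for every $\rho\in(\rhosup,1)$. Equivalently,
\[
\limsup_{n\to\infty}\frac1n\log\|\theta_n-\thv\|\leq\log\rhosup.
\]
\end{theorem}
\noindent\emph{Proof.} See Section~\ref{sec:proof}.

\medskip
The limit in Theorem~\ref{thm:main} may lie on the boundary of $\Theta$. When it lies in the relative interior, there is also a bound from below.

\begin{theorem}\label{thm:lower}
Suppose in addition that $\thv\in\mathrm{ri}(\Theta)$ and that $\theta_n\neq\thv$ for infinitely many $n$. Then $0\leq\rhoinf<1$ and
\[
\liminf_{n\to\infty}\frac1n\log\|\theta_n-\thv\|\geq\log\rhoinf.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{sec:appendix}.

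\section{Comments on H3}\label{sec:comments}

Assumption (H3) of \cite{douc} requires $\Q$ to be continuous and $\partial_2\Q$ to be of class $C^1$ on a whole neighborhood of $(\thv,\thv)$. It implies (H3$'$), so Theorems~\ref{thm:main} and~\ref{thm:lower} contain \cite[Theorems~1 and~2]{douc}. The next example shows that they are strictly more general.

\begin{example}[Gradient descent with a rough gradient]
Let $w\colon\R\to[-1,1]$ be continuous and nowhere differentiable, and let $f$ be a primitive of $x\mapsto x+x^2w(x)$. For gradient descent on $\Theta=\R$ with $\eta=1/2$, Example~\ref{ex:md} gives
\[
\partial_2\Q_\theta(\theta')=\theta'-\tfrac12\theta+\tfrac12\theta^2w(\theta),
\qquad
\theta_{n+1}=\tfrac12\bigl(1-\theta_nw(\theta_n)\bigr)\theta_n.
\]
If $|\theta_0|\leq1/2$, then $|\theta_{n+1}|\leq\frac34|\theta_n|$ for all $n$. Our assumptions therefore hold with $\thv=0$, $\A=1$ and $\B=1/2$. However, $\partial_{12}\Q_\theta(\theta')$ does not exist for any $\theta\neq0$, so (H3) fails.
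\end{example}

\section{Proof of Theorem 1}\label{sec:proof}

Write
\[
a(v):=v^\top\A v,\qquad b(v):=v^\top\B v,\qquad \Delta_n:=\theta_n-\thv\in\V,\qquad a_n:=a(\Delta_n).
\]
By (H4) and the compactness of the unit sphere of $\V$, we have $0\leq\rhosup<1$, and $\|v\|^2\leq Ca(v)$ on $\V$ for some constant $C$. Given $\rho\in(\rhosup,1)$, it is thus enough to show that $a_n=o(\rho^{2n})$.

\paragraph{Step 1: optimality.}
For large $n$ the gradient $g_n:=\partial_2\Q_{\theta_n}(\theta_{n+1})$ exists, and it tends to $g_\star:=\partial_2\Q_\thv(\thv)$ by (H2) and \eqref{eq:diff}. Let $\theta\in\Theta$. By (H1) and \eqref{eq:algo}, the point $\theta_{n+1}$ minimizes $\Q_{\theta_n}$ on the segment $[\theta_{n+1},\theta]$. Hence
\begin{equation}\label{eq:opt}
g_n^\top(\theta-\theta_{n+1})\geq0
\qquad\text{and, letting $n\to\infty$,}\qquad
g_\star^\top(\theta-\thv)\geq0.
\end{equation}
Take $\theta=\thv$ in the first inequality and $\theta=\theta_{n+1}$ in the second. Their sum gives $\Delta_{n+1}^\top(g_n-g_\star)\leq0$.

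\paragraph{Step 2: expansion.}
By \eqref{eq:diff},
\begin{equation}\label{eq:expansion}
g_n-g_\star=\A\Delta_{n+1}-\B\Delta_n+o(\|\Delta_n\|+\|\Delta_{n+1}\|).
\end{equation}
Multiply by $\Delta_{n+1}^\top$. Since $\|\Delta_{n+1}\|(\|\Delta_n\|+\|\Delta_{n+1}\|)\leq2C(a_n+a_{n+1})$, Step 1 yields
\begin{equation}\label{eq:key}
a_{n+1}\leq\Delta_{n+1}^\top\B\Delta_n+o(a_n+a_{n+1}).
\end{equation}

\paragraph{Step 3: polarization.}
Fix $r\in(\rhosup,\rho)$, so that $|b|\leq ra$ on $\V$. As $\B$ is symmetric, for $x,y\in\V$,
\begin{equation}\label{eq:polar}
x^\top\B y=\frac{b(x+ry)-b(x-ry)}{4r}\leq\frac{a(x+ry)+a(x-ry)}{4}=\frac{a(x)+r^2a(y)}{2}.
\end{equation}
With $x=\Delta_{n+1}$ and $y=\Delta_n$, this turns \eqref{eq:key} into $a_{n+1}\leq r^2a_n+\varepsilon_n(a_n+a_{n+1})$, where $\varepsilon_n\to0$. For large $n$, therefore,
\[
a_{n+1}\leq\frac{r^2+\varepsilon_n}{1-\varepsilon_n}\,a_n.
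\]
The factor tends to $r^2<\rho^2$, so $a_n=o(\rho^{2n})$. \qed

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with earlier proofs}

In \cite[Section~7]{douc}, the difference $g_n-g_\star$ is split into two increments, one for each variable. These are written exactly in terms of matrices $\mathcal{A}_n$ and $\mathcal{B}_n$, obtained by integrating second derivatives along segments. In coordinates on $\V$, the $n$th step is then estimated in the norm defined by $\mathcal{A}_n$, with a factor equal to the spectral norm of $\mathcal{A}_n^{-1/2}\mathcal{B}_n\mathcal{A}_n^{-1/2}$. It remains to prove that both the norms and the factors converge. The seven lemmas of \cite{douc} used along the way are avoided as follows.
\begin{itemize}
\item The expansion \eqref{eq:expansion} has constant matrices, and its error enters only through the scalar $\varepsilon_n$. There is then nothing to perturb, so the estimates for matrix square roots, inverses, contraction factors and norms (Lemmas C.1, C.2, B.2 and B.4) have no counterpart here.
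\item The single line \eqref{eq:polar} uses the definition of $\rhosup$ as it stands. It replaces the weighted Cauchy--Schwarz bound and the identification of $\rhosup$ with a spectral norm (Lemmas B.1 and B.3). It needs neither a basis of $\V$ nor the symmetry of $\A$.
\item The optimality condition at $\thv$ is the limit of the conditions at the iterates. There is no need to show first that $\thv$ is a local minimizer of $\Q_\thv$ (Lemma 7.1).
\end{itemize}

The two older results mentioned in the introduction do not give Theorem~\ref{thm:main} as they stand. Ostrowski's theorem requires $\M$ to be differentiable at $\thv$. For $\Theta=[0,\infty)^2$ and $\Q_{(x,y)}(\theta')=\frac12\|\theta'-\frac14(x-y,y-x)\|^2$, our assumptions hold at $\thv=0$, yet $\M(x,y)=\frac14((x-y)_+,(y-x)_+)$ is not differentiable there.

The rate in \cite[Theorem~1]{balakrishnan} is a ratio $\gamma/\lambda$ of Euclidean stability and curvature constants. For an unconstrained quadratic surrogate with $\A=\mathrm{diag}(1,4)$ and $\B=\A/2$, this ratio is at best $2$, whereas $\rhosup=1/2$. A change of norm removes this loss, but one must then establish both conditions of \cite{balakrishnan} on a neighborhood of $\thv$ with nearly optimal constants. Step 2 makes this unnecessary.

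\subsection{Exact rate}

The third rate result of \cite{douc}, on which the first two do not depend, is not reproved here because it does not hold as stated. Suppose that (H1)--(H4) hold, that $\partial_2\Q$ is $C^2$, that $\thv\in\mathrm{ri}(\Theta)$, that every tail of $(\Delta_n)$ spans $\V$, and that $\rhosup^2\leq\rhoinf$. Then \cite[Theorem~3]{douc} asserts that $n^{-1}\log\|\Delta_n\|\to\log\rhosup$. Take $\Theta=\R^2$, $\thv=0$ and
\[
\Q_\theta(\theta')=\tfrac12\|\theta'-T(\theta)\|^2,
\qquad
T(x,y)=\Bigl(\frac x2-\frac{7y^2}{18},\ \frac y3\Bigr).
\]
Here $\A=I_2$ and $\B=\mathrm{diag}(1/2,1/3)$, so $\rhosup^2=1/4\leq1/3=\rhoinf$. The sequence $\theta_n=(9^{-n},3^{-n})$ satisfies $\theta_{n+1}=T(\theta_n)$, and any two consecutive terms are linearly independent. All the hypotheses are met, but $n^{-1}\log\|\theta_n\|$ tends to $\log(1/3)$ rather than $\log(1/2)$.

\appendix

\section{Proof of Theorem 2}\label{sec:appendix}

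We keep the notation of Section~\ref{sec:proof}. Clearly $0\leq\rhoinf\leq\rhosup<1$, and we may assume that $s:=\rhoinf>0$. For large $n$, both $\thv$ and $\theta_{n+1}$ lie in $\mathrm{ri}(\Theta)$, so \eqref{eq:opt} forces $g_\star$ and $g_n$ to be orthogonal to $\V$. Multiplying \eqref{eq:expansion} by $\Delta_n^\top$ then gives
\[
b(\Delta_n)=\Delta_n^\top\A\Delta_{n+1}+o(a_n+a_{n+1}).
\]
The matrix $\A$ is symmetric, being the Hessian of $\Q_\thv$ at a point where this function is twice differentiable. The inequalities $a(s\Delta_n\pm\Delta_{n+1})\geq0$ therefore read $2s|\Delta_n^\top\A\Delta_{n+1}|\leq s^2a_n+a_{n+1}$. Hence, for large $n$ and some $\varepsilon_n\to0$,
\[
2s^2a_n\leq2s|b(\Delta_n)|\leq s^2a_n+a_{n+1}+\varepsilon_n(a_n+a_{n+1}),
\qquad\text{so that}\qquad
a_{n+1}\geq\frac{s^2-\varepsilon_n}{1+\varepsilon_n}\,a_n.
\]
Iterating from a large index at which $a_n>0$, we obtain $\liminf_n n^{-1}\log a_n\geq2\log s$. The result follows since $a_n=O(\|\Delta_n\|^2)$. \qed

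\end{document}
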